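\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\xc}{xc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof that small linear programs approximate\\ the Gomory closures of packing polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P=\{x\in[0,1]^n: Ax\le\one\}$ for a nonnegative $m\times n$ matrix $A$. Eisenbrand, Fiorini, Rohwedder and Wei (2026) showed that the $t$-th Gomory closure of $P$ is approximated within a factor $1+\eps$ by a linear extended formulation of size $(mn)^{O(2^t/\eps\cdot\log(1/\eps))}$.

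We give a simpler proof. The relaxation is defined by a one-line recursion on the right-hand side, and a single induction shows that its $k$-th level approximates the $t$-th closure within a factor $1+(2^t-1)/k$. The argument needs no duality, sampling or tail bounds. It also improves the size to $(mn)^{O(2^t/\eps)}$. For the first closure, this exponent is optimal up to a constant factor.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A \emph{packing problem} is an integer program
\[
  \max\{w^\intercal x : Ax\le\one,\ x\in\{0,1\}^n\},
  \qquad A\in\R_{\ge0}^{m\times n}.
\]
Dropping integrality leaves the \emph{packing polytope} $P=\{x\in[0,1]^n:Ax\le\one\}$, which can be much larger than the \emph{integer hull} $P_I=\operatorname{conv}(P\cap\Z^n)$.

The classical tool for narrowing this gap is due to Gomory~\cite{Gomory58} and Chv\'atal~\cite{Chvatal73}. Given a nonempty compact convex set $R\subseteq\R^n$, each $c\in\Z^n$ defines a \emph{Gomory cut}
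\begin{equation}\label{eq:cut}
  c^\intercal x\le\delta,
  \qquad\text{where }\delta=\big\lfloor\max\{c^\intercal u:u\in R\}\big\rfloor .
\end{equation}
The points of $R$ that satisfy all these cuts form the \emph{Gomory closure} $R'$. We write $R^{(0)}=R$ and $R^{(t)}=(R^{(t-1)})'$. Already $P'$ is {\sf NP}-hard to optimize over~\cite[Appendix~C]{EFRW26}, so one looks for tractable sets that are nearly as strong. Following~\cite{EFRW26}, a convex set $Q$ with $P_I\subseteq Q\subseteq\alpha P^{(t)}$ is an \emph{$\alpha$-approximation} of $P^{(t)}$.

Our measure of tractability is the \emph{extension complexity} $\xc(Q)$. This is the least $s$ for which $Q$ has a \emph{linear extended formulation of size $s$}, that is, a representation
\[
  Q=\{Ez+f : Cz=d,\ z\in\R^s_{\ge0}\}.
\]

For fixed $t$ and $\eps$, Mastrolilli~\cite{Mas20} obtained a $(1+\eps)$-approximation of $P^{(t)}$ from a semidefinite program of polynomial size. Eisenbrand, Fiorini, Rohwedder and Wei~\cite[Theorem~1]{EFRW26} then proved that a linear extended formulation of size $(mn)^{O(2^t/\eps\cdot\log(1/\eps))}$ suffices.

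\paragraph*{Our contributions.}
We give a short proof of their theorem, in the following stronger form.

\begin{theorem}\label{thm:main}
Let $P$ be the packing polytope of a matrix $A\in\R_{\ge0}^{m\times n}$, let $\eps\in(0,1)$ and let $t\in\Z_{\ge1}$. Then some polytope $Q$ satisfies $P_I\subseteq Q\subseteq(1+\eps)P^{(t)}$ and\footnote{The asymptotic form, here and in~\cite{EFRW26}, presumes $mn\ge2$. In that case $4n(m+n)\le(mn)^5$.}
\[
  \xc(Q)\le\big(4n(m+n)\big)^{\lceil(2^t-1)/\eps\rceil}=(mn)^{O(2^t/\eps)}.
\]
\end{theorem}

The only earlier proof that we know is that of~\cite{EFRW26}. It attaches a set of columns to every short tuple of rows and builds a relaxation that is exact on each such set. The analysis then has three stages. A scaling lemma compares $P$ with $P^{(t)}$. Linear programming duality and a Chernoff bound show that a random tuple of rows nearly covers the support of any cut with small right-hand side. Finally, an induction with rank-dependent thresholds deals with the other cuts. We use a different relaxation, for which one induction replaces all three stages and no parameters have to be tuned. The factor $\log(1/\eps)$, which came from the sampling, disappears.

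\paragraph*{On further improvements.}
For fixed $\eps$, every $(1+\eps)$-approximation of the matching polytope of the complete graph on $N$ vertices has extension complexity $N^{\Omega(1/\eps)}$, by a theorem of Sinha~\cite{Sinha18}. The matching polytope is the first closure of a packing polytope with $mn\le N^3$~\cite{Edmonds65}. As noted in~\cite{EFRW26}, this gives a lower bound for $t=1$. Theorem~\ref{thm:main} meets it up to a constant factor in the exponent. We do not know whether the exponent must grow exponentially with $t$.

\paragraph*{The relaxation.}
The idea is to let the right-hand side vary. Fix a matrix $A\in\R_{\ge0}^{m\times n}$ with no zero column, and write $A_i$ for its rows and $A^j$ for its columns. Bounds $x_j\le1$, when present, count as rows. For $b\in\R^m_{\ge0}$, let
\[
  J(b):=\{j\in[n]:A^j\le b\},
  \qquad
  P_b:=\{x\in\R^n_{\ge0}:Ax\le b,\ \supp(x)\subseteq J(b)\},
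\]
where $\supp(x)=\{j:x_j\ne0\}$. Thus $J(b)$ is the set of items that fit into the capacities $b$. The polytope $P_b$ discards the other items, which loses no integer solution. Packing an item $j\in J(b)$ leaves the capacities $b-A^j\ge\zero$.

Put $Q_1(b):=P_b$. For $k\ge2$, let $Q_k(b)$ be the set of all $x\in P_b$ such that, for every row $i\in[m]$,
\begin{equation}\label{eq:recursion}
  b_i\,x\ \in\ (b_i-A_ix)\,Q_{k-1}(b)\ +\sum_{j\in J(b)}A_{ij}x_j\,\big(e_j+Q_{k-1}(b-A^j)\big).
\end{equation}
Here $e_j$ is the $j$-th unit vector and sums of sets are Minkowski sums. The coefficients on the right are nonnegative and add up to $b_i$. So, for $b_i>0$, condition~\eqref{eq:recursion} writes $x$ as a convex combination of points in several \emph{branches}. The branch that packs item $j$ is weighted by the share of $b_i$ that $x$ spends on $j$. The unused share goes to a branch in which nothing is packed.

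Theorem~\ref{thm:main} is a consequence of the following statement.

\begin{theorem}\label{thm:levels}
For all $b\in\R^m_{\ge0}$ and all integers $k\ge1$ and $t\ge0$,
\[
  Q_k(b)\subseteq\Big(1+\frac{2^t-1}{k}\Big)P_b^{(t)} .
\]
\end{theorem}

\paragraph*{Other related work.}
Several of our ingredients have earlier sources. Condition~\eqref{eq:recursion} is a lift-and-project step in which one multiplies by the slack of a row. Such products appear in the work of Lov\'asz and Schrijver~\cite{LS91} and of Sherali, Adams and Driscoll~\cite{SAD98}, and we linearize the condition by the homogenization of Balas~\cite{Balas98}. For \emph{covering} problems, fixed-rank closures were approximated by Bienstock and Zuckerberg~\cite{BZ06}. The simplification of their work by Fiorini, Huynh and Weltge~\cite{FHW21} iterates one disjunction per row, as we do.

The polytope $P_b$ is the pre-processed LP of Bodur, Del Pia, Dey, Molinaro and Pokutta~\cite{BDDMP18}. The case $k=1$ of Theorem~\ref{thm:levels} is known from their work and from~\cite[Lemma~7]{EFRW26}; our induction reproves it along the way. Absorbing the rounding loss by induction on the rank is the strategy of~\cite{Mas20}, and the idea of reaching the support of a cut through the rows of $A$ comes from~\cite{EFRW26}. What we add is the recursion on residual capacities and the joint induction on level and rank. The further results of~\cite{EFRW26}, on locally-near-exact relaxations and communication protocols, are neither used nor reproved here.

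\subsubsection*{Warm up: Cuts with right-hand side one.}

This example is not needed later, but it shows the mechanism. Let $K\subseteq[n]$, write $x(K)=\sum_{j\in K}x_j$, and suppose that $x(K)<2$ on $P_b$, so that $x(K)\le1$ on $P_b'$. The assumption is inherited by every $P_{b-A^j}\subseteq P_b$. We check by induction on $k$ that $x(K)\le1+1/k$ for $x\in Q_k(b)$.

If the items of $K$ use at most a $1/k$ share of every row, then $k$ times the restriction of $x$ to $K$ lies in $P_b$. Hence $x(K)<2/k\le1+1/k$. Otherwise they use a share $p>1/k$ of some row. Then $k\ge2$, and we apply~\eqref{eq:recursion} to that row. In a branch that packs an item of $K$, no further item of $K$ fits, so the sum over $K$ equals $1$. In the other branches it is at most $1+1/(k-1)$ by induction. Hence $x(K)\le1+(1-p)/(k-1)\le1+1/k$.

\section{Approximate Gomory closures from a recursion on capacities}\label{sec:proof}

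We begin with the size of $Q_k(b)$, then prove Theorem~\ref{thm:levels}, and finally deduce Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:size}
For all $b\in\R^m_{\ge0}$ and $k\ge1$, the set $Q_k(b)$ is a polytope that contains $P_b\cap\Z^n$, and $\xc(Q_k(b))\le(4mn)^k$.
\end{lemma}

\begin{proof}
We use induction on $k$. The variables $x$ and the slacks $b-Ax$ give a formulation of $P_b$ of size $m+n\le2mn$, which settles $k=1$. Let $k\ge2$.

Take $x\in P_b\cap\Z^n$. By induction, $x\in Q_{k-1}(b)$, and $x-e_j\in Q_{k-1}(b-A^j)$ whenever $x_j\ne0$. So $x$ itself lies in every branch of~\eqref{eq:recursion} that has a nonzero coefficient. All branches are nonempty, because each $Q_{k-1}(\cdot)$ contains $\zero$. Hence $x\in Q_k(b)$.

If $R=\{Ez+f:Cz=d,\ z\ge\zero\}$ is a nonempty polytope, then for every $\lambda\ge0$ we have
\[
  \lambda R=\{Ez+\lambda f:Cz=\lambda d,\ z\ge\zero\}.
\]
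(For $\lambda=0$, the right side consists of recession directions of $R$, so it is $\{\zero\}$.) Apply this, with new variables $z$, to each of the at most $m(n+1)\le 2mn$ branches in the conditions~\eqref{eq:recursion}. Their coefficients are affine in $x$ and nonnegative on $P_b$, so the conditions become linear equations. Together with the formulation of $P_b$, this gives a formulation of $Q_k(b)$ of size at most $2mn+2mn(4mn)^{k-1}\le(4mn)^k$.
\end{proof}

We need two standard properties of the closure. First, it is immediate from~\eqref{eq:cut} that the closure keeps all integer points, preserves inclusions and commutes with integer translations. For $j\in J(b)$ we have $e_j+P_{b-A^j}\subseteq P_b$, and therefore
\begin{equation}\label{eq:translate}
  e_j\ \in\ e_j+P_{b-A^j}^{(t)}\ \subseteq\ P_b^{(t)}\qquad\text{for all }t\ge0 .
\end{equation}
Second, suppose that $R\subseteq\R^n_{\ge0}$ is \emph{downward monotone}, that is, $\zero\le y\le x\in R$ implies $y\in R$. Then $c$ and its positive part have the same maximum over $R$. So the cuts with $c\ge\zero$ suffice to define $R'$, and $R'$ is again downward monotone. In particular, this applies to every $R=P_b^{(t)}$.

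The proof of Theorem~\ref{thm:levels} asks whether the support of a given cut uses a large share of some row. If it does not, we lower the rank $t$. If it does, we branch on that row and lower the level $k$.

\begin{proof}[Proof of Theorem~\ref{thm:levels}]
We use induction on $k+t$, for all $b$ at once. For $t=0$ the claim is $Q_k(b)\subseteq P_b$, which holds by definition. Let $t\ge1$, and put
\[
  \alpha:=1+\frac{2^t-1}{k},\qquad h:=2^{t-1},\qquad R:=P_b^{(t-1)} .
\]
Fix $x\in Q_k(b)$. The induction hypothesis for $(1,t-1)$ and for $(k,t-1)$ gives
\begin{equation}\label{eq:previous}
  P_b\subseteq hR\qquad\text{and}\qquad x\in\Big(\alpha-\frac hk\Big)R .
\end{equation}
In particular $x/\alpha\in R$. It remains to show that $c^\intercal x\le\alpha\delta$ for each Gomory cut~\eqref{eq:cut} of $R$ with $c\in\Z^n_{\ge0}$. Note that $\delta\ge0$, and that $c^\intercal u\le\delta+1$ for all $u\in R$. Let $y$ agree with $x$ on $\supp(c)$ and be zero elsewhere, so that $c^\intercal y=c^\intercal x$.
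\medskip

\noindent\emph{Case 1: $Ay\le\frac\delta k\,b$.}
Then $y\in\frac\delta kP_b$. (If $\delta=0$, then $y=\zero$, because $A$ has no zero column.) The two parts of~\eqref{eq:previous} now yield
\[
  c^\intercal x=c^\intercal y\le\frac{\delta h}{k}\,(\delta+1)
  \qquad\text{and}\qquad
  c^\intercal x\le\Big(\alpha-\frac hk\Big)(\delta+1).
\]
Add $\delta$ times the second inequality to the first and divide by $\delta+1$. The result is $c^\intercal x\le\alpha\delta$.
\medskip

\noindent\emph{Case 2: $A_iy>\frac\delta k\,b_i$ for some row $i$.}
Then $y\ne\zero$, so $c_j\ge1$ for some $j\in J(b)$, and~\eqref{eq:translate} gives $\delta\ge c_j\ge1$. From $b_i\ge A_iy>\frac\delta kb_i$ we get $b_i>0$ and $k>\delta\ge1$. We may therefore apply~\eqref{eq:recursion} to row $i$ and write $x$ as a convex combination
\[
  x=\lambda_0u^0+\sum_{j\in J(b)}\lambda_j(e_j+u^j),
  \qquad \lambda_j=\frac{A_{ij}x_j}{b_i}\quad\text{for }j\in J(b),
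\]
with $u^0\in Q_{k-1}(b)$ and $u^j\in Q_{k-1}(b-A^j)$. We have $c^\intercal u\le\delta$ on $P_b^{(t)}$, and hence $c^\intercal u\le\delta-c_j$ on $P_{b-A^j}^{(t)}$ by~\eqref{eq:translate}. With $\beta:=(2^t-1)/(k-1)$, the induction hypothesis for $(k-1,t)$ gives
\[
  c^\intercal u^0\le(1+\beta)\delta
  \qquad\text{and}\qquad
  c^\intercal(e_j+u^j)\le c_j+(1+\beta)(\delta-c_j)=(1+\beta)\delta-\beta c_j .
\]
Since $c\in\Z^n_{\ge0}$, we have $c_jx_j\ge y_j$ for all $j$, and so $\sum_{j\in J(b)}\lambda_jc_j\ge A_iy/b_i>\delta/k$. Taking the convex combination of the bounds above, we obtain
\[
  c^\intercal x\le(1+\beta)\delta-\beta\,\frac\delta k
  =\Big(1+\beta\,\frac{k-1}{k}\Big)\delta=\alpha\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Append the $n$ rows of the identity matrix to $A$. The new matrix has $m+n$ rows and no zero column. For this matrix, $P_{\one}$ is contained in $P$ and has the same integer points. Take $Q:=Q_k(\one)$ with $k:=\lceil(2^t-1)/\eps\rceil$. By Lemma~\ref{lem:size}, $Q$ is a polytope that contains $P_I$, and $\xc(Q)\le(4n(m+n))^k$. By Theorem~\ref{thm:levels}, $Q\subseteq(1+\eps)P_{\one}^{(t)}\subseteq(1+\eps)P^{(t)}$.
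\end{proof}

\section*{AI Statement}

The proof and the text of this note were produced by an AI model, independently of the authors of~\cite{EFRW26}. They have not been refereed.

\end{document}
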